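\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Sparsity Helps on Almost Every Support:\\ Misspecified Linear Bandits with Arbitrary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rewards of a bandit are within $\eps$ of a linear function of $d$ features, a learner with polynomially many queries must in general accept an error of about $\eps\sqrt d$. \citet{dong} asked whether an $s$-sparse parameter removes the factor $\sqrt d$, and removed it by searching through all $\binom ds$ supports. We show that this search is unnecessary for almost every support, whatever the features are. For every bounded feature matrix and all but a $\delta$ fraction of the supports, a polynomial-time algorithm makes $d\cdot\poly(K)$ queries and predicts the reward of every action to within $K\eps$, where $K=\poly(s,1/\delta,\log(d/\eps))$. We assume no incoherence, conditioning or exploration property, and an adversary may choose the coefficients and the misspecification after seeing the support. Even for random supports, $\Omega(d)$ queries are necessary, and polynomially many queries cannot give error $o(s\eps)$. For unit-norm features and $d\ge\poly(s/\eps)$ we attain the optimal error $O(s\eps)$. The main result extends to reinforcement learning with a generative model.
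\end{abstract}

\section{Introduction}
Linear features let a bandit or reinforcement learning (RL) algorithm generalize from a few actions to many. Rewards are rarely exactly linear, and a small mismatch can be costly. Suppose that the rewards are uniformly within $\eps$ of a linear function of $d$ features. \citet{du} showed that finding an $O(\eps)$-optimal action can take exponentially many queries. \citet{lsw} showed that $\tilde O(d)$ queries give error $O(\eps\sqrt d)$, and that in general polynomially many queries do no better, up to logarithms.

\citet{dong} asked whether the factor $\sqrt d$ can be avoided when the parameter has only $s$ nonzero coordinates. They obtained error $O(\eps)$ from $O(1/\eps)^s\binom ds$ queries, and error $O(\eps\sqrt s)$ from $\tilde O(s)\binom ds$ queries. Both algorithms examine every support, so they are polynomial only for constant $s$. One would like more from sparsity: error $\poly(s)\cdot\eps$, polynomial cost, and no condition on the features. Sections 6 and 7 of their paper aim at such a result, but the bounds stated there cannot hold (Remark~\ref{rem:source}).

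The usual route to polynomial guarantees in sparse estimation is to assume that the features are incoherent or well conditioned. We keep the features arbitrary, and set aside a small fraction of the supports instead. On the remaining supports we obtain all three properties, up to logarithmic factors.

\paragraph{Contribution.}
\begin{itemize}
\item For every feature matrix and all but a $\delta$ fraction of the supports, we learn all rewards to within $\tilde O(s^{12}/\delta^2)\cdot\eps$, in polynomial time and with $\tilde O(d)\cdot\poly(s/\delta)$ queries (Theorem~\ref{thm:main}). The guarantee holds for all coefficients and all misspecifications on these supports. It also covers nonuniform and dependent distributions of the support.
\item We prove lower bounds that hold for random supports. At least $\Omega(d)$ queries are needed, and error $\Delta$ needs $\Omega((d/s^2)^{s\eps/(2\Delta)})$ queries (Theorem~\ref{thm:lower}). For $s\le d^{1/3}$, a polynomial number of queries therefore forces error $\Omega(s\eps)$.
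\item Under the Euclidean normalization of \citet{dong}, and for $d\ge\poly(s/\eps)$, we match this bound with error $O(s\eps)$ (Theorem~\ref{thm:sharp}).
\item We show that extra queries shrink the exceptional fraction of supports geometrically (Corollary~\ref{cor:tail}), and we extend the main result to discounted RL (Corollary~\ref{cor:rl}).
\end{itemize}
Thus, on typical supports, the price of misspecification is polynomial in the sparsity and only polylogarithmic in the dimension. To our knowledge, no earlier valid guarantee for arbitrary features has both its error factor and its query count polynomial in $s$. We make no claim about the exceptional supports.

\section{Related work}
We discuss the closest results and the sources of our tools.

\paragraph{Misspecified bandits and reinforcement learning}
The factor $\sqrt d$ also appears in regret bounds for contextual bandits and RL \citep{foster,zanette}. \citet{dyw} extended the sparse result of \citet{dong} to episodic RL with horizon $H$. They obtain error $O(H\eps)$, again with a sample size that grows like $(d/\eps)^s$. A different line of work reduces the amplification by using approximation-theoretic properties of the feature space \citep{maran,beyond}.

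\paragraph{Sparse bandits and random supports}
Well-specified sparse linear bandits were studied by \citet{abbasi} and, under an exploration assumption, by \citet{hao}. Random supports are a classical model for incoherent dictionaries \citep{tropp,candes}. The work closest to ours in spirit is that of \citet{cms}. They show that sparse linear regression is computationally easy on random supports for every design matrix, by finding a change of basis in which the parameter has small $\ell_1$ norm outside a small known set. In their problem every row is observed, the noise has mean zero, and the error is averaged over the rows. In ours few rows are observed, the perturbation is adversarial, and every row must be predicted. An $\ell_1$ bound alone does not help here, since a dense hard instance can be rescaled into the $\ell_1$ ball. Our algorithm and proof are different from theirs.

\paragraph{Techniques}
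Doubling the weights on a light set that is known to contain a relevant element is the idea behind Winnow \citep{littlestone} and the reweighting method of \citet{clarkson}. Randomized thresholds stabilize a multiplicative weights procedure in \citet{hardt}. The fact that a spread set can be hidden in a larger random set comes from work on sunflowers and thresholds \citep{alwz,fknp}, and our second moment calculation is modeled on the planted argument of \citet{mnsz}. The new step is to let the learner add the random set itself, in order to control cancellations in adaptively chosen measurements.

\section{Preliminary}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The indicator vector of a set $H$ is $\one_H$. The notation $\tilde O(\cdot)$ hides factors that are polylogarithmic in the parameters. Running times count arithmetic operations.

There are $k$ actions and a known feature matrix $\Phi\in[-1,1]^{k\times d}$ with columns $\phi_1,\dots,\phi_d\in\R^k$. The sparsity $s\ge1$ and the misspecification level $\eps\in(0,1/2]$ are known. For $\cM\subseteq[d]$, an \emph{instance on $\cM$} consists of a parameter $\theta^*\in[-1,1]^d$ that vanishes outside $\cM$ and a reward vector $r\in\R^k$ such that
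\[
\norm{r-y}_\infty\le\eps,\qquad\text{where } y=\Phi\theta^*.
\]
A query to action $a$ returns $r_a$. Appendix~\ref{app:noise} treats noisy rewards. These boundedness assumptions are weaker than those of \citet{dong}, who bound $\theta^*$ and the rows of $\Phi$ by $1$ in Euclidean norm. If $\norm{\Phi\hat\theta-r}_\infty\le\Delta$, then the greedy action for $\hat\theta$ is $2\Delta$-optimal.

\begin{definition}
A \emph{profile} is a vector $\pi\in(0,\infty)^d$ with $\sum_j\pi_j\le s$. A random set $\cM\subseteq[d]$ is \emph{$\pi$-spread} if $|\cM|\le s$ always and $\PP[B\subseteq\cM]\le\prod_{j\in B}\pi_j$ for every $B\subseteq[d]$.
\end{definition}

A uniformly random set of size $s$ is $\pi$-spread for $\pi_j=s/d$, and this is the main case. We also use the following standard form of approximate G-optimal design.

\begin{fact}[\citealp{todd}; see also \citealp{lsw}]\label{fact:design}
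Let $V\subseteq\R^k$ be a subspace of dimension $q\ge1$. One can compute in polynomial time a distribution $\rho$ on $\tilde O(q)$ actions such that $\norm{v}_\infty\le\sqrt{2q}\,\norm{v}_{L^2(\rho)}$ for all $v\in V$.
\end{fact}

\section{Main Results}
Section~\ref{sec:alg} gives the algorithm and its guarantee. Section~\ref{sec:lower} gives the lower bounds.

\subsection{A Polynomial-Time Algorithm for General Features}\label{sec:alg}
The algorithm keeps a weight on each column at each possible magnitude, and tests these candidates one at a time. A test is a combination of actions that responds strongly to one candidate and weakly to most of the current weight. If the rewards respond, then a true column lies in the small set to which the test is sensitive, and we double the weights on that set. Otherwise we discard the candidate. When no test exists, the remaining candidates lie near a low-dimensional subspace, and we regress on it.

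The flaw in this plan is that true columns can cancel in a test, so that one of them is discarded. A random support does not rule this out directly, because the tests are adaptive and come to depend on the support. We therefore add many random \emph{decoy} columns and treat them as if they were true. Their responses are known, and we add them in absolute value, so they never cancel. The run then depends essentially only on the union of the true columns and the decoys, and it cannot single out two true columns in that union.

\paragraph{Probes.}
A \emph{probe} is a vector $x\in\R^k$ with $\norm{x}_1\le1$. We first describe the algorithm for an \emph{$\eps$-oracle}, which answers each probe $x$ with an arbitrary number $o(x)$ such that $|o(x)-\ip{x,y}|\le\eps$. At this stage any $\eps\in(0,1]$ is allowed. The proof of Theorem~\ref{thm:main} implements the oracle by bandit queries.

\paragraph{Parameters.}
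Fix a profile $\pi$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, set
\begin{gather*}
\ell=\Big\lceil C_0\ln\frac{2sd}{\eps\delta}\Big\rceil,\qquad
\eta=\frac1{40s\ell^2},\qquad \Lambda=\frac{\ell}{\eta},\qquad n=d\Lambda,\qquad
\lambda=\frac{400\ell^4s^3\Lambda}{\delta^2},\qquad m=\lambda\Lambda s,\\
R=\lceil\ell(20m+s)\rceil+1,\qquad \tau=\frac{8\eps}{\eta},\qquad
\sigma=\frac{\eps}{s\sqrt R},\qquad \kappa=\frac{2\tau}{\sigma}.
\end{gather*}
Here $\Lambda$ is the number of magnitudes, $m$ bounds the expected number of decoys, $R$ bounds the number of doublings, and $\tau$ is the response threshold. We have $n=40ds\ell^3$ and $R=O(s^6\ell^{11}/\delta^2)$, so we can choose $C_0$ such that
\begin{equation}\label{eq:ell}
20(n+R)\le2^\ell .
\end{equation}

\paragraph{Atoms.}
An \emph{atom} is a pair $i=(j,g)\in[d]\times\{0,\dots,\Lambda-1\}$. Its coordinate is $j$, its vector is $v_i=e^{-g\eta}\phi_j$, and its rate is $\lambda_i=\lambda\pi_j$. There are $n$ atoms, and $\sum_i\lambda_i\le m$. A probe $x$ \emph{touches} $i$ if $|\ip{x,v_i}|>\eps/s$. We put
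\[
z_i(x)=\begin{cases}|\ip{x,v_i}|&\text{if $x$ touches $i$},\\0&\text{otherwise.}\end{cases}
\]
Let $p$ be a distribution on the atoms. A \emph{test} for $i$ is a probe $x$ with
\begin{equation}\label{eq:test}
\ip{x,v_i}\ge\tau\qquad\text{and}\qquad\sum_{i'}p_{i'}\ip{x,v_{i'}}^2\le\sigma^2 .
\end{equation}
A \emph{certificate} for $i$ is a real function $w_i$ on the atoms with
\begin{equation}\label{eq:cert}
\Big\|v_i-\sum_{i'}p_{i'}w_i(i')v_{i'}\Big\|_\infty\le2\tau\qquad\text{and}\qquad\norm{w_i}_{L^2(p)}\le\kappa .
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:dual}
There is a deterministic polynomial-time routine that, given $p$ and $i$, returns either a test or a certificate for $i$.
\end{lemma}

\begin{lemma}\label{lem:subspace}
Given certificates for all atoms with $p_i>0$, one can compute in polynomial time a subspace $V$ of the column span of $\Phi$ such that $\dim V\le4\kappa^2$ and every $v_i$ with $p_i>0$ is within $\ell_\infty$ distance $6\kappa\tau$ of $V$.
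\end{lemma}

Algorithm~\ref{alg:main} uses the soft threshold $\psi(S)=\min\{1,S/\tau\}^\ell$. An atom is \emph{live} if its weight $u_i$ is positive.

\begin{algorithm}[htb]
\caption{Elimination with Decoys}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Phi,\pi,s,\eps,\delta$ and an $\eps$-oracle.
\STATE \textbf{Initialize:} for each atom $i$, set $u_i=1$ and draw $D_i\sim\mathrm{Poisson}(\lambda_i)$ independently.
\WHILE{the routine of Lemma~\ref{lem:dual}, with $p=u/\norm{u}_1$, returns a test for some live atom}
\STATE Let $i$ be the first such atom and $x$ its test.
\STATE Compute $\hat S=\sum_{i'}D_{i'}z_{i'}(x)+(|o(x)|-2\eps)_+$ and draw $U$ uniformly from $[0,1)$.
\STATE If $U<\psi(\hat S)$, the test \emph{fires}: double $u_{i'}$ for every $i'$ touched by $x$. Otherwise set $u_i=0$.
\STATE If $R$ tests have fired, abort and output $0$.
\ENDWHILE
\STATE Compute $V$ from Lemma~\ref{lem:subspace}. If no atom is live or $V=\{0\}$, output $0$.
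\STATE Compute $\rho$ from Fact~\ref{fact:design}. For $a$ in its support, obtain $o(e_a)$, where $e_a$ is the $a$-th unit vector.
\STATE \textbf{Output:} the vector $\hat y\in V$ that minimizes $\sum_a\rho(a)(\hat y_a-o(e_a))^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following properties. For every $\Phi$, $s$, $\eps$, profile $\pi$ and $\delta\in(0,1)$, there is a family $\cR$ of subsets of $[d]$ such that:
\begin{enumerate}
\item[(i)] Every $\pi$-spread random set belongs to $\cR$ with probability at least $1-\delta$. In particular, for $\pi_j=s/d$ the family contains all but a $\delta$ fraction of the sets of size $s$.
\item[(ii)] For every $\cM\in\cR$, every instance on $\cM$ and every $\beta\in(0,1)$, the algorithm with input $(\Phi,\pi,s,\eps,\delta,\beta)$ returns, with probability at least $1-\beta$, a vector $\hat\theta$ such that
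\[
\norm{\Phi\hat\theta-r}_\infty\le K\eps,\qquad K=\frac{Cs^{12}}{\delta^2}\ln^{17}\frac{2sd}{\eps\delta}.
\]
\item[(iii)] The algorithm makes $d\cdot\poly(K,\log(1/\beta))$ queries and runs in time $\poly(k,d,K,\log(1/\beta))$.
\end{enumerate}
\end{theorem}

The proof compares the algorithm with a process that has no cancellations. Let $W$ be a vector of nonnegative integers indexed by the atoms, and let $|W|=\sum_iW_i$. The \emph{reference process for $W$} is the loop of Algorithm~\ref{alg:main}, started from $u=1$ and including the abort rule, with $\hat S$ replaced by
\[
S(x)=\sum_iW_iz_i(x).
\]
It uses no oracle. Its trajectory is a function of $W$ and the uniform variables $U_1,U_2,\dots$. A test can fire only if $S(x)>0$, so we may define
\begin{equation}\label{eq:G}
G_W(i,i')=\E_U\Bigg[\sum_{\text{fired tests }x}\frac{\min\{z_i(x),z_{i'}(x)\}}{S(x)}\Bigg],
\end{equation}
where a test is counted each time it fires. This quantity measures how much $i$ and $i'$ could cancel along the run.

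\begin{lemma}\label{lem:ref}
In the reference process for $W$, every atom $i$ with $W_i\ge1$ stays live and is touched by at most $\ell$ fired tests. Moreover, at most $\ell|W|$ tests fire, and
\begin{equation}\label{eq:rows}
\sum_{i'}W_{i'}G_W(i,i')\le\ell\qquad\text{whenever }W_i\ge1 .
\end{equation}
\end{lemma}

A set $H$ of atoms \emph{lies over} $\cM$ if its atoms have distinct coordinates, all in $\cM$. Define
\[
\Gamma(H)=\E_D\sum_{i\ne i'\in H}G_{D+\one_H}(i,i'),
\]
where $D$ is the decoy vector and the sum is over ordered pairs.

An instance on $\cM$ determines a set of \emph{true atoms} over $\cM$. For each $j$ with $|\theta^*_j|>\eps/s$, take $i=(j,g)$ with $g=\lfloor\eta^{-1}\ln(1/|\theta^*_j|)\rfloor$. Then $g<\Lambda$, because $\ln(s/\eps)<\ell$, and
\begin{equation}\label{eq:round}
\theta^*_j\phi_j=c_iv_i\qquad\text{with}\qquad1-\eta\le|c_i|\le1 .
\end{equation}

\begin{lemma}\label{lem:couple}
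Let $|\cM|\le s$ and let $H$ be the set of true atoms. There is an event of probability at least $17/20-\ell\,\Gamma(H)$, depending only on $D$ and $U_1,U_2,\dots$, on which the following holds for every $\eps$-oracle: Algorithm~\ref{alg:main} does not abort, and all atoms of $H$ stay live.
\end{lemma}

\begin{lemma}\label{lem:decoy}
Let $\cM$ be $\pi$-spread, and let $H=H(\cM)$ be any set of atoms over $\cM$. Then $\E\,\Gamma(H)\le\delta/(10\ell)$.
\end{lemma}

Lemmas~\ref{lem:ref} and~\ref{lem:couple} are proved in Appendix~\ref{app:couple}, and Lemma~\ref{lem:decoy} in Appendix~\ref{app:decoy}. Only the last lemma uses the randomness of the support. It needs no property of $G_W$ other than nonnegativity and~\eqref{eq:rows}, which is why the features can be arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Regular supports.} Call $\cM$ \emph{regular for $(\eps,\delta)$} if $|\cM|\le s$ and $\ell\,\Gamma(H)\le1/10$ for every $H$ over $\cM$. This property does not depend on the instance. Apply Lemma~\ref{lem:decoy} to the set $H(\cM)$ that maximizes $\Gamma$. By Markov's inequality, a $\pi$-spread set is regular with probability at least $1-\delta$.

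\emph{One run.} Let $\cM$ be regular. The event of Lemma~\ref{lem:couple} has probability at least $3/4$. Suppose that it occurs. The coordinates with $|\theta^*_j|\le\eps/s$ contribute at most $\eps$ to each entry of $y$. By~\eqref{eq:round} and Lemma~\ref{lem:subspace}, there is $v\in V$ with
\[
\norm{y-v}_\infty\le6s\kappa\tau+\eps\le7s\kappa\tau ,
\]
where we take $V=\{0\}$ if no atom is live. Least squares is an orthogonal projection in $L^2(\rho)$, so $\norm{\hat y-v}_{L^2(\rho)}\le7s\kappa\tau+\eps\le8s\kappa\tau$. Since $\sqrt{2\dim V}\le3\kappa$, Fact~\ref{fact:design} gives $\norm{\hat y-v}_\infty\le24s\kappa^2\tau$. This also holds if $V=\{0\}$. As $\kappa^2=256s^2R/\eta^2$, we obtain
\begin{equation}\label{eq:onerun}
\norm{\hat y-y}_\infty\le31s\kappa^2\tau=O(s^{12}\ell^{17}/\delta^2)\cdot\eps .
\end{equation}
Each iteration of the loop discards an atom or fires a test. Hence every run makes at most $n+R+\tilde O(\kappa^2)$ oracle calls and takes polynomial time.

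\emph{Implementing the oracle.} We proceed from coarse to fine accuracy. Let $J=\lfloor\log_2(1/\eps)\rfloor$ and $\eps_h=2^h\eps$. Let $\cR$ consist of the sets that are regular for $(\eps_h,\delta/J)$ for all $h\in[J]$. A union bound gives (i). Let $K_0\ge s$ bound the ratio of error to oracle accuracy in~\eqref{eq:onerun} for all these $J$ settings. We can take $K_0\le K/7$ if $C$ is large enough.

We run phases $h=J,J-1,\dots,1$. Before phase $h$ we hold a vector $\bar y$ with
\begin{equation}\label{eq:inv}
\norm{r-\bar y}_\infty\le7K_0\eps_h .
\end{equation}
Initially $\bar y=0$ works, since $\norm{r}_\infty\le s+1$ and $\eps_J>1/2$. To answer a nonzero probe $x$, query $N$ actions $a_1,\dots,a_N$ drawn independently with probabilities $|x_a|/\norm{x}_1$, and return
\begin{equation}\label{eq:oracle}
o(x)=\ip{x,\bar y}+\frac{\norm{x}_1}{N}\sum_{t=1}^N\mathrm{sign}(x_{a_t})\,(r_{a_t}-\bar y_{a_t}).
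\end{equation}
The mean of $o(x)$ is $\ip{x,r}$. By~\eqref{eq:inv} and Hoeffding's inequality, $|o(x)-\ip{x,r}|\le\eps_h/2$ except with probability $2\exp(-N/(392K_0^2))$. Also $|\ip{x,r-y}|\le\eps\le\eps_h/2$. With $N=O(K_0^2\log(dK/\beta))$, all answers in the phase are therefore valid for an $\eps_h$-oracle, except with probability $\beta/(2J)$.

In phase $h$ we run Algorithm~\ref{alg:main} with parameters $(\eps_h,\delta/J)$ a total of $O(\log(2J/\beta))$ times, with independent decoys and uniform variables. Except with probability $\beta/(2J)$, the event of Lemma~\ref{lem:couple} occurs in more than half of the runs. Those runs return vectors within $K_0\eps_h$ of $y$. Let the new $\bar y$ be an output that is within $2K_0\eps_h$ of more than half of the outputs. Then $\norm{\bar y-y}_\infty\le3K_0\eps_h$, so
\[
\norm{r-\bar y}_\infty\le3K_0\eps_h+\eps\le7K_0\eps_{h-1},
\]
which is~\eqref{eq:inv} for the next phase. After phase $1$ the error is at most $7K_0\eps\le K\eps$. The vector $\bar y$ lies in the column span of $\Phi$, so we can solve $\Phi\hat\theta=\bar y$. This proves (ii). Multiplying the numbers of phases, runs, oracle calls and samples proves (iii).
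\end{proof}

Suppose that $\delta$ is constant and $\eps\ge1/\poly(d)$. For polylogarithmic $s$, Theorem~\ref{thm:main} replaces $\sqrt d$ by a polylogarithmic factor and uses $\tilde O(d)$ queries. The factor is $o(\sqrt d)$ for all $s\le d^{1/25}$. The theorem also applies to a fixed support when the columns of $\Phi$ are drawn independently from a common law. The learner then first permutes the columns at random, which makes the support uniform and independent of the matrix.

\subsection{Lower bound}\label{sec:lower}
We now show that the factor $d$ in the query count and a polynomial factor of $s$ in the error are needed even on typical supports. As in \citet{du}, \citet{lsw} and \citet{dong}, the proof hides a few rewarding actions among many actions of reward zero.

\begin{definition}
An algorithm is \emph{typically $\Delta$-sound} for $\Phi$ if, for at least half of the sets $\cM$ of size $s$ and for every instance on $\cM$, it returns an action $\hat a$ with $r_{\hat a}\ge\max_ar_a-\Delta$ with probability at least $1/2$.
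\end{definition}

\begin{theorem}\label{thm:lower}
Let $s\le d$ and $\eps\le\Delta\le1/2$. Consider typically $\Delta$-sound algorithms that make at most $Q$ queries.
\begin{enumerate}
\item[(a)] For $\Phi=I_d$, we have $Q+1\ge d/4$.
\item[(b)] If $d\ge s^2$, there is a feature matrix for which $Q+1\ge\frac14(d/s^2)^{s\eps/(2\Delta)}$.
\end{enumerate}
In both cases the rows of $\Phi$ and the parameters used have Euclidean norm at most $1$.
\end{theorem}

\begin{proof}
Run the algorithm for at most $Q$ queries, answering $0$ to each. Let $X$ be the random set of actions that it queries or returns, so that $|X|\le Q+1$. If $r$ vanishes on $X$, then the algorithm behaves in the same way on $r$ and cannot return an action of positive reward. In the instances below, every $\Delta$-optimal action has positive reward. Success therefore requires $X$ to meet the support of $r$.

(a) Let $A$ be the union of the supports on which the algorithm succeeds. Then $1/2\le\binom{|A|}s/\binom ds\le|A|/d$. For $j\in A$, the instance $r=\theta^*=e_j$ shows that $\PP[j\in X]\ge1/2$. Hence $Q+1\ge|A|/2\ge d/4$.

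(b) Take one action for each $B\subseteq[d]$ of size $s$, with feature vector $\one_B/\sqrt s$. For a support $\cM$ let $\theta^*=2\Delta\one_\cM/\sqrt s$, so that $y_B=2\Delta|B\cap\cM|/s$. Put $q=\lfloor s\eps/(2\Delta)\rfloor<s$. Let $r_B=y_B$ if $|B\cap\cM|>q$, and $r_B=0$ otherwise. The misspecification is at most $\eps$, and the best reward is $2\Delta$. For fixed $B$ and uniform $\cM$,
\[
\PP[r_B\ne0]\le\binom s{q+1}\Big(\frac sd\Big)^{q+1}\le\Big(\frac{s^2}d\Big)^{q+1}.
\]
The overall success probability is at least $1/4$, and $X$ is independent of $\cM$. Thus $1/4\le(Q+1)(s^2/d)^{q+1}$.
\end{proof}

\begin{remark}\label{rem:source}
Sections 6 and 7 of \citet{dong}, in the arXiv version of March 2023, state query bounds that are only logarithmic in $k$ and $d$. For $\Phi=I_d$, $s=1$ and $\eps=d^{-1/2}$, they would give error $o(1)$ from $O(\sqrt{d\log d})$ queries. This contradicts part (a). The bounds from that paper quoted in our introduction are not affected.
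\end{remark}

\section{Improvement on the Dependence on $s$}
The error factor in Theorem~\ref{thm:main} grows like $s^{12}$, while the lower bound is linear in $s$. We close this gap when the rows have Euclidean norm at most $1$ and $d$ is large compared with $s/\eps$. In that case each action has few large coordinates. A fixed small set of actions then isolates the true columns one at a time, and no decoys are needed.

For an action $a$, let $N(a)=\{j:|\Phi_{aj}|>\eps/\sqrt s\}$. This set has at most $h=s/\eps^2$ elements. For each $j$, let $a_j$ maximize $|\Phi_{aj}|$. For each $j'\in N(a_j)$, choose two actions $a,a'$ such that
\begin{equation}\label{eq:pair}
\norm{f}_\infty\le2\max\{|f_a|,|f_{a'}|\}\qquad\text{for all }f\in\mathrm{span}(\phi_j,\phi_{j'}).
\end{equation}
Such a pair is a barycentric spanner \citep{awerbuch}. If the two columns are independent, take the rows with the largest absolute $2\times2$ determinant and apply Cramer's rule. Otherwise take a row of largest norm. Let $A_j$ consist of $a_j$ and all these pairs.

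\begin{algorithm}[htb]
\caption{Column-by-Column Fitting}\label{alg:sharp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Phi,s,\eps$.
\STATE Query all actions in $A_1\cup\dots\cup A_d$.
\STATE For each $j$, if some multiple $f$ of $\phi_j$ has $\norm{f}_\infty\ge50\eps$ and $|f_a-r_a|\le2\eps$ for all $a\in A_j$, record one such $f$.
\STATE Keep a maximal set of recorded vectors whose pairwise $\ell_\infty$ distances exceed $20\eps$.
\STATE \textbf{Output:} the sum $\hat y$ of the kept vectors.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Suppose that the rows of $\Phi$ have Euclidean norm at most $1$. Algorithm~\ref{alg:sharp} makes at most $3ds/\eps^2$ queries. For all but a $5s^6/(\eps^8d)$ fraction of the sets $\cM$ of size $s$, and for every instance on $\cM$ with $\norm{\theta^*}_2\le1$, its output satisfies $\norm{\hat y-r}_\infty\le51s\eps$.
\end{theorem}

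\begin{proof}
The query bound follows from $|A_j|\le2h+1\le3h$. Let $B_j=\{j\}\cup\bigcup_{a\in A_j}N(a)$. Since $h\ge4$, we have $|B_j|\le3h^2$. Call $\cM$ \emph{separated} if $|B_j\cap\cM|\le1$ for all $j$. A uniform $\cM$ fails to be separated with probability at most $d\cdot\frac12(3h^2)^2(s/d)^2\le5s^6/(\eps^8d)$.

Let $\cM$ be separated, and write $y^{(j)}=\theta^*_j\phi_j$. Since $\norm{\theta^*}_1\le\sqrt s$, any set of coordinates outside $N(a)$ contributes at most $\eps$ to $y_a$. Hence
\begin{equation}\label{eq:isolate}
|r_a-y^{(j')}_a|\le2\eps\qquad\text{whenever }j'\in B_j\cap\cM\text{ and }a\in A_j .
\end{equation}
Suppose that $f$ is recorded for $j$. Then $|r_{a_j}|\ge48\eps>2\eps$, so $N(a_j)$ contains some $j'\in\cM$. This $j'$ is the only element of $B_j\cap\cM$, and we call it the \emph{owner} of $f$. By~\eqref{eq:isolate}, $f$ and $y^{(j')}$ differ by at most $4\eps$ on $A_j$. By~\eqref{eq:pair}, $\norm{f-y^{(j')}}_\infty\le8\eps$. In particular, $\norm{y^{(j')}}_\infty\ge42\eps$.

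If $j'$ and $j''$ are different owners, then $j''\notin N(a_{j'})$ by separation. Evaluating at $a_{j'}$ gives $\norm{y^{(j')}-y^{(j'')}}_\infty\ge41\eps$. So recorded vectors with the same owner are within $16\eps$ of each other, and those with different owners are at least $25\eps$ apart. The algorithm therefore keeps exactly one vector for each owner.

Finally, let $j\in\cM$ satisfy $\norm{y^{(j)}}_\infty\ge50\eps$. By~\eqref{eq:isolate}, some vector is recorded for $j$, and its owner is $j$. Thus each $j\in\cM$ contributes at most $50\eps$ to $\norm{\hat y-y}_\infty$, whether or not it is an owner.
\end{proof}

By Theorem~\ref{thm:lower}(b), when $s\le d^{1/3}$, error $cs\eps\in[\eps,1/2]$ requires $\Omega(d^{1/(6c)})$ queries. So in this regime $\Theta(s\eps)$ is the best error that polynomially many queries can achieve on typical supports.

\section{Improvement on the Exceptional Fraction}
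Theorem~\ref{thm:main} pays for a small exceptional fraction in its error. One can pay in queries instead. The idea is that every dense family of supports becomes spread once a few coordinates are fixed, as in \citet{alwz}, and these coordinates can be enumerated.

\begin{corollary}\label{cor:tail}
Let $t\ge2$ and $1\le q\le s$ be integers. For every $\Phi$, there is an algorithm that makes $(d+1)^q\cdot\poly(ts,\log(d/(\eps\beta)))$ queries and has the following guarantee. For all but a $t^{-q}$ fraction of the sets $\cM$ of size $s$, and for every instance on $\cM$, it predicts all rewards to within $\tilde O((ts)^{12})\cdot\eps$ with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
For $B\subseteq[d]$ with $|B|<q$, let $\pi^B_j=1$ for $j\in B$ and $\pi^B_j=ts/d$ otherwise. Apply Theorem~\ref{thm:main} with sparsity $2ts$, profile $\pi^B$ and $\delta=1/2$. Let $\cR_B$ be the resulting family and $K$ the error factor.

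Suppose that more than a $t^{-q}$ fraction of the $s$-sets lie in no $\cR_B$, and let $\cM$ be uniform among them. Choose an inclusion-maximal $B$ with $\PP[B\subseteq\cM]\ge(ts/d)^{|B|}$; the empty set satisfies this inequality. Since $\PP[B\subseteq\cM]<t^q(s/d)^{|B|}$, we have $|B|<q$. By maximality, $\cM$ conditioned on $B\subseteq\cM$ is $\pi^B$-spread. It then lies in $\cR_B$ with probability at least $1/2$, which is a contradiction.

Now run the algorithm of Theorem~\ref{thm:main} for each of the at most $(d+1)^{q-1}$ sets $B$. If the support lies in some $\cR_B$, then with probability at least $1-\beta$ one prediction is within $K\eps$ of $r$. We select among the predictions by the elimination rule of \citet{dong}. While two of them differ by more than $2K\eps$ at some action, query that action and discard every prediction that errs there by more than $K\eps$. Each query discards at least one prediction, and the accurate one is never discarded. Every survivor is thus within $3K\eps$ of $r$.
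\end{proof}

For example, let $s=d^{o(1)}$ and $\eps\ge1/\poly(d)$. For any constants $c,A>0$, polynomially many queries give error $d^c\eps$ on all but a $d^{-A}$ fraction of the supports.

\section{An Algorithm for Reinforcement Learning}
Theorem~\ref{thm:main} holds for all instances on a support in $\cR$. It can therefore be applied to a sequence of targets that depend on earlier outputs. This lets us use it for policy evaluation in approximate policy iteration, the scheme that \citet{lsw} use for dense features.

Consider a finite Markov decision process with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and a generative model. The rows of $\Phi$ are indexed by state--action pairs. Suppose that for every deterministic policy $\mu$ there is a vector $\theta^\mu$, vanishing outside a common set $\cM$, with $\norm{\theta^\mu}_\infty\le1/(1-\gamma)$ and $\norm{Q^\mu-\Phi\theta^\mu}_\infty\le\eps$.

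\begin{corollary}\label{cor:rl}
Let $\cR$ and $K$ be given by Theorem~\ref{thm:main} for misspecification level $(1-\gamma)\eps$. If $\cM\in\cR$, then with probability at least $1-\beta$ one can find a policy $\mu$ with
\[
\norm{V^*-V^\mu}_\infty\le\frac{3K\eps}{(1-\gamma)^2},
\]
using $d\cdot\poly(K,1/\eps,1/(1-\gamma),\log(1/\beta))$ samples in expectation.
\end{corollary}

\begin{proof}
Start at a state--action pair, follow $\mu$, and return the reward at a time $t$ drawn with probability $(1-\gamma)\gamma^t$. This sample lies in $[0,1]$ and is unbiased for $(1-\gamma)Q^\mu$. The noisy version of Theorem~\ref{thm:main} in Appendix~\ref{app:noise} thus gives $\hat Q$ with $\norm{\hat Q-Q^\mu}_\infty\le\Delta:=K\eps$.

Let $\mu'$ be greedy for $\hat Q$. Write $T$ for the Bellman optimality operator and $T_{\mu'}$ for the Bellman operator of $\mu'$. Then $T_{\mu'}V^\mu\ge TV^\mu-2\Delta\ge V^\mu-2\Delta$. Iterating $T_{\mu'}$ gives $V^{\mu'}\ge V^\mu-2\Delta/(1-\gamma)$. Hence $V^{\mu'}=T_{\mu'}V^{\mu'}\ge TV^\mu-2\Delta/(1-\gamma)$, and
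\[
\norm{V^*-V^{\mu'}}_\infty\le\gamma\norm{V^*-V^\mu}_\infty+\frac{2\Delta}{1-\gamma}.
\]
Repeat this step $\lceil\ln(1/\eps)/(1-\gamma)\rceil$ times with fresh randomness, dividing $\beta$ among the steps. The final error is at most $\eps/(1-\gamma)+2\Delta/(1-\gamma)^2$.
\end{proof}

\section{Conclusions}
For every feature matrix, sparsity breaks the $\eps\sqrt d$ barrier on almost every support, in polynomial time and with a number of queries nearly linear in $d$. The best error factor on typical supports lies between $\Omega(s)$ and $\tilde O(s^{12})$ for $s\le d^{1/3}$. It is $\Theta(s)$ for unit-norm features in sufficiently high dimension.

We have not determined the exponent of $s$ in general. It would also be useful to know whether a random perturbation of the coefficients can replace the randomness of the support.

\appendix

\section{Proof of Lemmas~\ref{lem:dual} and~\ref{lem:subspace}}\label{app:geometry}

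\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Consider the function
\[
F(x,w)=\ip{x,v_i}-\sum_{i'}p_{i'}w(i')\ip{x,v_{i'}}+\sigma\norm{w}_{L^2(p)},\qquad\norm{x}_1\le1 .
\]
It is affine in $x$ and convex in $w$, and $x$ ranges over a compact convex set. Its infimum over $w$ is $\ip{x,v_i}$ if $x$ satisfies the second condition in~\eqref{eq:test}, and $-\infty$ otherwise. By the minimax theorem,
\[
\max\Big\{\ip{x,v_i}:\norm{x}_1\le1,\ \sum_{i'}p_{i'}\ip{x,v_{i'}}^2\le\sigma^2\Big\}
=\inf_w\Big\{\Big\|v_i-\sum_{i'}p_{i'}w(i')v_{i'}\Big\|_\infty+\sigma\norm{w}_{L^2(p)}\Big\}.
\]
The feasible set on the left contains the $\ell_1$ ball of radius $\sigma$. On the right we may restrict to $\norm{w}_{L^2(p)}\le1/\sigma$, because $w=0$ has value at most $1$. So the ellipsoid method finds feasible solutions of both programs within $\tau/2$ of the optimum, deterministically and in polynomial time. If the first solution has value at least $\tau$, it is a test. Otherwise the optimum is below $3\tau/2$. The second solution then has value at most $2\tau$, and it is a certificate.
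\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
We use the classical splitting of a kernel operator into a finite-rank part and a contraction. Restrict to the atoms with $p_i>0$. Define an operator on $L^2(p)$ by
\[
(Tf)(i)=\sum_{i'}p_{i'}w_i(i')f(i').
\]
By~\eqref{eq:cert} and the Cauchy--Schwarz inequality, $\norm{Tf}_\infty\le\kappa\norm{f}_{L^2(p)}$. The squared Hilbert--Schmidt norm of $T$ is $\sum_ip_i\norm{w_i}_{L^2(p)}^2\le\kappa^2$. By the singular value decomposition, $T=T_1+T_0$, where $T_1$ has rank at most $4\kappa^2$ and $T_0$ has operator norm at most $1/2$. Then $(I-T_0)^{-1}$ has norm at most $2$. Define
\[
P=T(I-T_0)^{-1}T_1,\qquad\tilde v_i=\sum_{i'}P_{ii'}v_{i'},\qquad V=\mathrm{span}\{\tilde v_i\},
\]
where $P_{ii'}$ are the matrix entries given by $(Pf)(i)=\sum_{i'}P_{ii'}f(i')$. The space $V$ lies in the column span of $\Phi$, and $\dim V\le\mathrm{rank}\,P\le4\kappa^2$.

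Fix an action $a$ and let $f(i)$ be the $a$-th entry of $v_i$. The certificates say that $f=Tf+\xi$ with $\norm{\xi}_\infty\le2\tau$. Hence $f=(I-T_0)^{-1}(T_1f+\xi)$. Substituting this into the right side of $f=Tf+\xi$ gives
\[
f=Pf+T(I-T_0)^{-1}\xi+\xi .
\]
Therefore $\norm{f-Pf}_\infty\le4\kappa\tau+2\tau\le6\kappa\tau$. Since $(Pf)(i)$ is the $a$-th entry of $\tilde v_i$ and $a$ was arbitrary, $\norm{v_i-\tilde v_i}_\infty\le6\kappa\tau$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:ref} and~\ref{lem:couple}}\label{app:couple}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Let $W_i\ge1$. If $x$ is a test for $i$, then $S(x)\ge z_i(x)\ge\tau$, so $\psi(S(x))=1$ and the test fires. Hence $i$ stays live.

By~\eqref{eq:test} and Markov's inequality, the atoms touched by a test carry at most a fraction $\sigma^2s^2/\eps^2=1/R$ of the total weight. At most $R$ tests fire, so the total weight never exceeds $n(1+1/R)^R\le en\le2^\ell$, by~\eqref{eq:ell}. The weight of $i$ starts at $1$ and doubles whenever a fired test touches $i$. This can happen at most $\ell$ times.

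A fired test has $S(x)>0$, so it touches an atom with $W_i\ge1$. Thus at most $\ell|W|$ tests fire. Finally, for each fired test the sum $\sum_{i'}W_{i'}\min\{z_i(x),z_{i'}(x)\}/S(x)$ is at most $1$, and it is $0$ unless $x$ touches $i$. Summing over fired tests and taking expectations gives~\eqref{eq:rows}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Condition on $D$ and put $W=D+\one_H$.

\emph{A single probe.} Fix a probe $x$, and write $z_i=z_i(x)$, $S=S(x)$ and $S_H=\sum_{i\in H}z_i$. Each coordinate with $|\theta^*_j|\le\eps/s$ contributes at most $\eps/s$ in absolute value to $\ip{x,y}$. So does each untouched true atom. There are at most $s$ such terms, so
\[
\Big|o(x)-\sum_{i\in H:\,z_i>0}c_i\ip{x,v_i}\Big|\le2\eps .
\]
Let $\hat z=(|o(x)|-2\eps)_+$, so that $S-\hat S=S_H-\hat z$. Since $|c_i|\le1$, we have $\hat z\le S_H$. Thus $\hat S\le S$, with equality if $x$ touches no atom of $H$.

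Otherwise let $z^*=\max_{i\in H}z_i$. By~\eqref{eq:round} and the triangle inequality, $\hat z\ge(1-\eta)z^*-(S_H-z^*)-4\eps$. The ordered pairs that contain a fixed maximizer contribute exactly $2(S_H-z^*)$ to $\sum_{i\ne i'\in H}\min\{z_i,z_{i'}\}$. Hence
\begin{equation}\label{eq:gap}
0\le S-\hat S\le\eta S+4\eps+\sum_{i\ne i'\in H}\min\{z_i,z_{i'}\}.
\end{equation}

If $S\le\tau/2$, then $\psi(S)-\psi(\hat S)\le\psi(S)\le2^{-\ell}$. If $S>\tau/2$, then $4\eps\le\eta S$, and
\[
\psi(\hat S)\ge\psi(S)\Big(\frac{\hat S}S\Big)^\ell\ge\psi(S)\Big(1-\ell\,\frac{S-\hat S}S\Big).
\]
In both cases~\eqref{eq:gap} gives $0\le\psi(S)-\psi(\hat S)\le b(x)$, where
\[
b(x)=2^{-\ell}+\ell\,\psi(S)\Bigg(2\eta\,\one\{x\text{ touches }H\}+\sum_{i\ne i'\in H}\frac{\min\{z_i,z_{i'}\}}S\Bigg)
\]
and $0/0$ is read as $0$. The bound $b(x)$ does not depend on the oracle's answer.

\emph{The whole run.} Run the reference process for $W$ with the same variables $U_t$ as the algorithm. Let $x_1,x_2,\dots$ be its tests; there are at most $n+R$ of them. Call step $t$ \emph{ambiguous} if
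\[
\psi(S(x_t))-b(x_t)\le U_t<\psi(S(x_t)).
\]
Tests are chosen deterministically from the weights. If no step is ambiguous, then by induction the algorithm makes the same decisions as the reference process, for every $\eps$-oracle.

Whether step $t$ takes place, and the test $x_t$, are determined by $U_1,\dots,U_{t-1}$. Given these variables, the step is ambiguous with probability at most $b(x_t)$, and the test fires with probability $\psi(S(x_t))$. In expectation, a sum over all steps weighted by $\psi(S(x_t))$ therefore equals the corresponding sum over fired tests. By Lemma~\ref{lem:ref}, at most $s\ell$ fired tests touch $H$. Using~\eqref{eq:ell} and~\eqref{eq:G}, the probability that some step is ambiguous is at most
\[
\E_U\sum_tb(x_t)\le(n+R)2^{-\ell}+2\eta s\ell^2+\ell\sum_{i\ne i'\in H}G_W(i,i')
\le\frac1{10}+\ell\sum_{i\ne i'\in H}G_W(i,i').
\]
Averaging over $D$ gives the bound $1/10+\ell\,\Gamma(H)$.

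By Markov's inequality, $\PP[|D|>20m]\le1/20$. The required event is that $|D|\le20m$ and no step is ambiguous. On this event the algorithm follows the reference process. By Lemma~\ref{lem:ref}, at most $\ell(20m+s)<R$ tests fire, so there is no abort, and every atom of $H$ stays live.
\end{proof}

\section{Proof of Lemma~\ref{lem:decoy}}\label{app:decoy}
For a set $A$ of atoms, let $Y_A=\prod_{i\in A}D_i/\lambda_i$. The $D_i$ are independent Poisson variables. Hence, for every nonnegative function $F$ and all sets $A,A'$,
\begin{equation}\label{eq:poisson}
\E\,F(D+\one_A)=\E[F(D)\,Y_A],\qquad\E[Y_AY_{A'}]=\prod_{i\in A\cap A'}\Big(1+\frac1{\lambda_i}\Big).
\end{equation}
The first identity follows from $\PP[D_i=t-1]=(t/\lambda_i)\PP[D_i=t]$. The second follows from $\E D_i=\lambda_i$ and $\E D_i^2=\lambda_i^2+\lambda_i$.

The random set $H$ is independent of $D$. By the first identity,
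\[
\E\,\Gamma(H)=\E_D\sum_{i\ne i'}D_iD_{i'}\,G_D(i,i')\,Z_{ii'},\qquad\text{where}\quad
Z_{ii'}=\frac{\E_H\big[\one\{i,i'\in H\}\,Y_{H\setminus\{i,i'\}}\big]}{\lambda_i\lambda_{i'}} .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\big(\E\,\Gamma(H)\big)^2\le\Big(\E\sum_{i\ne i'}D_iD_{i'}G_D(i,i')^2\Big)\Big(\E\sum_{i\ne i'}D_iD_{i'}Z_{ii'}^2\Big).
\end{equation}

\emph{The first factor.} Apply~\eqref{eq:rows} with $W=D$. It shows that $G_D(i,i')\le\ell$ whenever $D_iD_{i'}\ge1$. Using it once more, we get
\[
\sum_{i\ne i'}D_iD_{i'}G_D(i,i')^2\le\ell\sum_iD_i\sum_{i'}D_{i'}G_D(i,i')\le\ell^2|D| .
\]
So the first factor is at most $\ell^2m$.

\emph{The second factor.} The variable $Z_{ii'}$ is independent of $D_i$ and $D_{i'}$. Let $H'$ be an independent copy of $H$. The second identity in~\eqref{eq:poisson} gives
\[
\E\big[D_iD_{i'}Z_{ii'}^2\big]
=\E_{H,H'}\Bigg[\frac{\one\{i,i'\in H\cap H'\}}{\lambda_i\lambda_{i'}}\prod_{i''\in(H\cap H')\setminus\{i,i'\}}\Big(1+\frac1{\lambda_{i''}}\Big)\Bigg].
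\]
Expand the product and sum over ordered pairs $i\ne i'$. The second factor in~\eqref{eq:cs} equals
\[
\E_{H,H'}\sum_{B\subseteq H\cap H'}|B|(|B|-1)\prod_{i\in B}\frac1{\lambda_i}.
\]
Fix $H$ and $B\subseteq H$. The atoms of $B$ have distinct coordinates. If $B\subseteq H'$, then all these coordinates lie in the support over which $H'$ lies. That support is $\pi$-spread, so $\PP[B\subseteq H']\le\prod_{i\in B}(\lambda_i/\lambda)$. Since $|H|\le s\le\lambda$, the second factor is at most
\[
\sum_{q=2}^sq(q-1)\binom sq\lambda^{-q}=\frac{s(s-1)}{\lambda^2}\Big(1+\frac1\lambda\Big)^{s-2}\le\frac{4s^2}{\lambda^2}.
\]

Substituting both bounds into~\eqref{eq:cs} and using the definitions of $m$ and $\lambda$, we conclude that
\[
\E\,\Gamma(H)\le\frac{2\ell s\sqrt m}\lambda=2\ell\sqrt{\frac{s^3\Lambda}\lambda}=\frac\delta{10\ell}.
\]
This completes the proof. \qed

\section{The Case of Noisy Rewards}\label{app:noise}
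Suppose that each query to action $a$ returns $r_a$ plus fresh, mean-zero, $1$-subgaussian noise. In the proof of Theorem~\ref{thm:main}, rewards enter only through the estimate~\eqref{eq:oracle}. Use the noisy observations there. After centering, each summand is subgaussian with variance proxy $O(K_0^2\eps_h^2+1)$. Thus
\[
N=O\big((K_0^2+\eps_h^{-2})\log(dK/\beta)\big)
\]
samples give accuracy $\eps_h/2$ with the same failure probability as before. The rest of the proof is unchanged. Theorem~\ref{thm:main} therefore holds with the same family $\cR$ and the same factor $K$, and with the query count and running time multiplied by at most $O(\eps^{-2})$.

\end{document}
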